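\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\supp}{supp}

\title{Hardness of Learning Mixtures of Linear Regressions\\ with Nearly Spherical Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ linear regressions with standard Gaussian covariates in $\R^d$ can be learned in polynomial time. We show that this guarantee does not extend to components with their own covariate covariances, even if every covariance lies within Frobenius distance $\eta=d^{-o(1)}$ of the identity. Let $\eta\le1/\log d$, $\ell=\log d/\log(1/\eta)$ and $k\le d^2$. We construct noiseless mixtures for which statistical query algorithms need complexity $d^{\Omega(\ell)}$ to detect that the response depends on the covariates, or to find a direction correlated with any regressor. For two related problems we determine the complexity to be $d^{\Theta(\ell)}$: finding one exact regression among noisy ones, and estimating the density of a mixture of centered, nearly spherical Gaussians. The last lower bound holds for all algorithms under the conjectured hardness of noisy sparse parities. At $\eta=1/\log d$ the bounds are $k^{\Omega(\log k/\log\log k)}$. The usual constructions do not apply, because a nontrivial centered Gaussian mixture cannot match four moments of a Gaussian. We instead hide the signal in a mixture whose components each inflate the variance of one coordinate, and we prove that the moments of this mixture can be perturbed in every even direction.
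\end{abstract}

\section{Introduction}

Mixtures of linear regressions describe data pooled from several unlabeled populations, each with its own linear relation between covariates and response \citep{deveaux,jordan}. They are also a standard test case for the computational theory of latent variable models. The central question is whether the running time can be polynomial in both the dimension $d$ and the number of components $k$.

For standard Gaussian covariates the answer is yes. \citet{cls} obtained a running time subexponential in $k$, and \citet{dk20} a quasi-polynomial one. \citet{dk25} gave a polynomial-time density estimator for constant noise levels. A recent preprint \citep{mlrpoly} covers every noise level, with no condition on the mixing weights or on the separation of the regressors. In the noiseless case it also recovers all regressors in polynomial time, provided that the weights are at least inverse polynomial.

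All of these results assume that the covariates have the same distribution in every population. \citet{liliang} studied the more flexible model in which each component has centered Gaussian covariates with its own unknown covariance of bounded condition number. Their algorithm takes time exponential in a power of $k$. This leaves a basic question: is the model with well-conditioned, component-dependent covariances also learnable in polynomial time?

Existing lower bounds do not answer it. The hardness of learning Gaussian mixtures, for statistical queries \citep{dks17,dkpz} and under lattice assumptions \citep{brst,gvv}, rests on mixtures with different means that imitate a single Gaussian. The lower bound for list-decodable regression \citep{dkpps} allows arbitrary outliers. Centered Gaussian components are more rigid. The excess fourth moment of a centered mixture in direction $u$ is three times the variance of $u^\top\Sigma u$ across components, so any heterogeneity is visible at order four. In line with this, \citet{abbks} cluster separated centered mixtures in time $\mathrm{poly}(d)$ times a function of the minimum weight.

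We answer the question in the negative, and an arbitrarily small constant amount of heterogeneity suffices. Suppose that all covariances are within Frobenius distance $\eta\le1/\log d$ of the identity, put $\ell=\log d/\log(1/\eta)$, and let $k\le d^2$. Theorem~\ref{th:noiseless} shows that a statistical query algorithm needs complexity $d^{\Omega(\ell)}$ to tell a noiseless mixture from a distribution whose response is independent of the covariates. Theorem~\ref{th:planted} shows that finding a single exact regression among noisy ones has complexity $d^{\Theta(\ell)}$. This remains superpolynomial when all norms are bounded and all weights are inverse polynomial. Theorem~\ref{th:density} gives the same tight bound for density estimation of centered Gaussian mixtures, together with a reduction from noisy sparse parities that applies to every algorithm. To our knowledge, no superpolynomial lower bound was known for centered Gaussian components of bounded condition number.

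Our null distribution is itself heterogeneous: each of its components slightly inflates the variance of one coordinate. The main technical step is to show that its low-order moments lie well inside the set of moments of nearly spherical mixtures. We can therefore plant a signal on a small block of coordinates and cancel its trace in every low-dimensional marginal. Matching moments by duality with nonnegative polynomials is standard in this area \citep[see, e.g.,][]{dkpps}, and parities have long been hidden in mixtures of product distributions \citep{fos,chenmoitra}. The relevant cones, which consist of sums of powers of quadratic forms, were studied by \citet{reznick}. The new ingredient is a Harnack-type inequality, with constants polynomial in the degree, for nonnegative polynomial solutions of $F_r=F_{bc}$.

Section 2 fixes the models and notation. Section 3 contains the moment matching result. Section 4 applies it to mixtures of regressions, and Section 5 to density estimation. Section 6 discusses the scope of the results. All proofs are in the appendices.

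\section{Mixtures of Regressions and Statistical Queries}

\subsection{Probabilistic Setup}

A \emph{mixture of $k$ linear regressions} draws an index $a\in[k]$ with probability $w_a$ and returns
\[
x\sim\cN(0,\Sigma_a),\qquad y=\langle\beta_a,x\rangle+\sigma_a\varepsilon,
\]
where $\varepsilon\sim\cN(0,1)$ is independent of $x$. It is \emph{noiseless} if every $\sigma_a$ is zero. We call a Gaussian \emph{$\eta$-spherical} if it is centered and its covariance satisfies $\|\Sigma-I\|_F\le\eta$.

\begin{assumption}[Heterogeneity]\label{as}
As $d\to\infty$, the parameter $\eta=\eta_d$ satisfies $\eta\le1/\log d$ and $\ell:=\log d/\log(1/\eta)\to\infty$.
\end{assumption}

\begin{remark}
The models grow with $\eta$. A lower bound for $\eta=1/\log d$, where $\ell=\log d/\log\log d$, therefore also holds for every constant $\eta>0$.
\end{remark}

All statements concern sufficiently large $d$. We fix
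\begin{equation}\label{eq:par}
N=\lceil\ell^2\rceil,\quad j=\lfloor\ell/1000\rfloor,\quad K=N^{69}/\eta,\quad s=\lceil\eta^{-282}\rceil,\quad \zeta_0=d^{-j/6}.
\end{equation}
Here $2N$ is the number of matched moments, $s$ is the size of a hidden block, and $j$ is the number of covariates in a matched marginal. Since $\eta^\ell=1/d$ and $N\le\log^2d\le\eta^{-2}$, we have $s=d^{o(1)}$ and
\begin{equation}\label{eq:sizes}
K\le\eta^{-139},\quad \frac{K(j+2)}{\sqrt s}\le\eta,\quad s^{j+2}\le d^{0.29},\quad (2N+1)^{2j+2}\le d^{0.007},\quad \eta^N\le d^{-\ell}.
\end{equation}
We write $\gamma$ for the standard Gaussian measure in any dimension, $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|_1$ for the total variation norm of a signed measure, and $P\varphi$ for $\int\varphi\,dP$. The symbol $\avg$ denotes a uniform average.

\subsection{Query Model}

A statistical query (SQ) algorithm \citep{kearns} adaptively submits measurable functions $\varphi$ with values in $[-1,1]$. It receives $P\varphi$ up to an adversarial error of at most $\tau$. Its \emph{complexity} is the larger of $1/\tau$ and the number of queries. We say that a random distribution $P$ is \emph{hidden behind} a fixed distribution $P_0$ if
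\[
\E|P\varphi-P_0\varphi|\le d^{-j/8}\qquad\text{for every query }\varphi.
\]

\begin{lemma}\label{lm:sq}
Let $P$ be hidden behind $P_0$. Run an SQ algorithm of complexity at most $d^{j/20}$ with the answers $P_0\varphi$. With probability $1-o(1)$, all of these answers are valid for $P$.
\end{lemma}

The output of this run is independent of $P$. The algorithm thus cannot distinguish $P$ from $P_0$, and it fails at any task on which each fixed output fails with high probability.

\subsection{Generating Functions}

The \emph{generating function} of a distribution $P$ is $\int e^{\langle u,x\rangle-|u|^2/2}\,dP(x)$, viewed as a power series in $u$. For $\cN(0,I+\Delta)$ it equals $e^{u^\top\Delta u/2}$. Two distributions have the same moments up to degree $2N$ exactly when their generating functions agree up to that degree, a relation that we denote by $\equiv$. Replacing each monomial $u^\alpha$ by the monic Hermite polynomial $H_\alpha(x)$ turns the generating function into the Hermite expansion of $P$.

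\begin{lemma}\label{lm:hermite}
The part of degree $2n$ in the Hermite expansion of $\cN(0,I+\Delta)$ has $L^2(\gamma)$ norm at most $\|\Delta\|_F^n$. Consequently, for $\delta\le1/2$, a mixture of $\delta$-spherical Gaussians has a density with respect to $\gamma$ of $L^2(\gamma)$ norm at most $2$. Two such mixtures with the same moments up to degree $2N$ differ by at most $4\delta^{N+1}$ in $\|\cdot\|_1$.
\end{lemma}

\section{Moment Matching around a Sparse Background}

\paragraph{Background Construction.}
Let $\xi$ have the Gauss--Laguerre distribution with $N+1$ nodes. It takes values in $(0,5N]$ and shares its first $2N+1$ moments with a standard exponential variable \citep{szego}. Let $\lambda$ be independent of $\xi$ and uniform on $[N^2,N^6]$. Let $\nu_1$ be the $N$-node Gaussian quadrature for the law of $\xi/\lambda$, and put $\nu=\frac12\delta_0+\frac12\nu_1$. For a set $J$ of coordinates, define
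\[
G_J=\E_{i,b}\,\cN(0,I+\eta b\,e_ie_i^\top),\qquad i\text{ uniform on }J,\quad b\sim\nu.
\]
Half of the weight of $G_J$ is on $\gamma$. We regard a distribution on $\R^J$ as a distribution on a larger space by appending independent standard normal coordinates.

Among mixtures with diagonal covariances, $G_J$ has no room to move. For instance, the coefficient of $u_1^4u_2^4$ vanishes for $G_J$ and is nonnegative for every diagonal $\Delta$. For general $\Delta$, however, this coefficient is proportional to $3\Delta_{11}^2\Delta_{22}^2+24\Delta_{11}\Delta_{22}\Delta_{12}^2+8\Delta_{12}^4$, which takes both signs. The next lemma exploits such cancellations in all degrees at once. Subscripts on $F$ denote partial derivatives.

\begin{lemma}\label{lm:harnack}
Let $F(b,c,r)$ be a real polynomial of degree at most $N$ that is nonnegative for $|b|,|c|\le1/3$ and $0\le r\le N^{-55}$. Suppose that
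\[
F_r=F_{bc}\qquad\text{and}\qquad F_b(0,c,0)=F_c(0,c,0)\ \text{ for all }c.
\]
Then, for every $n\ge1$,
\[
\Big|\int\partial_c^nF(b,0,0)\,d\nu(b)\Big|\le3N^{59n}\int F(b,0,0)\,d\nu(b).
\]
\end{lemma}

A \emph{perturbation} is a polynomial $a(u;i,b)=\sum_\alpha a_\alpha(i,b)u^\alpha$ whose monomials have even degree $|\alpha|\in[2,2N]$ and whose coefficients may depend on $i$ and $b$. Its size on $J$ is
\[
\|a\|_J=\sum_{\alpha:\,\supp\alpha\subset J}K^{|\alpha|/2}\max_{i\in J,\ b\in\supp\nu}|a_\alpha(i,b)|.
\]
By duality, Lemma~\ref{lm:harnack} shows that every small perturbation can be realized.

\begin{proposition}\label{pr:match}
Let $1\le|J|\le N$, and let $a$ be a perturbation on $\R^J$ with $\|a\|_J\le1/2$. There is a mixture of $\eta$-spherical Gaussians on $\R^J$ whose generating function $\Psi$ satisfies
\begin{equation}\label{eq:target}
\Psi(u)\equiv\E_{i,b}\Big[e^{\eta bu_i^2/2}\big(1+a(u;i,b)\big)\Big].
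\end{equation}
It has at most $2(2N+1)^{2|J|}$ components, each of weight at least $N^{-72N}$.
\end{proposition}

We write $\widetilde G_i$ for the mixture obtained with $J=\{i\}$ and $a=0$. It satisfies $\|\widetilde G_i-G_{\{i\}}\|_1\le\eta^N$ by Lemma~\ref{lm:hermite}. On larger blocks we match only the small marginals, which keeps the number of components polynomial.

\begin{corollary}\label{co:marginal}
Let $j+2\le|B|\le s+1$. Let $a$ be a perturbation on $\R^B$ with $\|a\|_J\le\frac12s^{-j-1}$ for all $J\subset B$ of size $j+2$. There is a mixture of at most $d^{1/3}$ $\eta$-spherical Gaussians on $\R^B$, with weights at least $d^{-0.29}N^{-72N}$, such that \eqref{eq:target} holds, with $i$ uniform on $B$, on every coordinate subspace of dimension at most $j+1$.
\end{corollary}

\section{Lower Bounds for Mixtures of Regressions}

\subsection{Hiding a Block}

An exact linear equation makes a distribution singular. Real-valued queries can identify a member of a finite family of such distributions by binary search \citep[see][]{vempalawilmes}. We therefore randomize both the hidden coordinates and the scale of the response.

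Let $R$ be a distribution of $(x,y)$ on $\R^s\times\R$. For an $s$-element set $S\subset[d]$ and $\zeta\ge0$, form $R_{S,\zeta}$ by placing $x$ on the coordinates in $S$, filling the other coordinates with independent standard normals, and multiplying $y$ by $e^\zeta$.

\begin{lemma}\label{lm:hide}
Let $R$ and $R'$ be distributions on $\R^s\times\R$ such that
\begin{enumerate}
\item their $x$-marginals are mixtures of $\eta$-spherical Gaussians;
\item for $|J|\le j$, their marginals on $(x_J,y)$ differ by at most $d^{-j}$ in $\|\cdot\|_1$;
\item each gives probability at most $d^{-j}$ to the event $\big|\log|y|\big|>d-1$.
\end{enumerate}
Let $S$ be a uniform $s$-element subset of a fixed set of at least $d/2$ coordinates, and let $\zeta$ be independent and uniform on $[0,\zeta_0]$. Then $\E|R_{S,\zeta}\varphi-R'_{S,\zeta}\varphi|\le d^{-j/7}$ for every query $\varphi$.
\end{lemma}

\subsection{Noiseless Mixtures}

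In a noiseless mixture, the samples of any regressor that has been found can be removed exactly, and their removal could expose the other regressors. Our construction hides all of them simultaneously.

\begin{theorem}\label{th:noiseless}
Suppose Assumption~\ref{as} holds. There is a random noiseless mixture $P$ of at most $d^2$ linear regressions, with
\[
\|\Sigma_a-I\|_F\le\eta\quad\text{and}\quad\big|\log|\beta_a|\big|\le\sqrt d\qquad\text{for all }a,
\]
that is hidden behind a distribution under which $y$ is independent of $x$. Moreover, for every SQ algorithm of complexity at most $d^{j/20}$ that outputs a unit vector $\hat v$, there are valid answers under which, with probability $1-o(1)$,
\[
|\langle\hat v,\beta_a\rangle|\le3\eta\,|\beta_a|\qquad\text{for all }a.
\]
\end{theorem}

The proof splits the coordinates into random blocks and spreads the regressors over directions within each block. It also gives $\log|\beta|$ a slowly varying density. The dependence between $y$ and a few covariates is then a small perturbation, which Corollary~\ref{co:marginal} cancels.

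\begin{remark}
When all $\Sigma_a$ equal $I$, a noiseless mixture satisfies
\[
\E\big[\cos(ty)(I-xx^\top)\big]=\sum_aw_a\,t^2e^{-t^2|\beta_a|^2/2}\beta_a\beta_a^\top.
\]
The terms are positive semidefinite and cannot cancel. For norms in the range of Theorem~\ref{th:noiseless}, one of $O(\sqrt d)$ values of $t$ gives trace $\Omega(1/k)$, whereas the trace is zero under independence. Dependence is then easy to detect, whatever the weights are. The hardness thus comes from the differences between the covariances. The lower bound also persists when noise of any common level is added to $y$, since a query can simulate that noise.
\end{remark}

\subsection{One Exact Regression among Noisy Ones}

The mixtures of Theorem~\ref{th:noiseless} have regressors of very different lengths and may have very small weights. Neither feature is needed if the other components are noisy. A \emph{planted instance} is a mixture on $\R^d\times\R$ with the following two properties. One component has weight at least $d^{-2}$ and satisfies $x\sim\cN(0,I)$ and $y=\langle\beta,x\rangle$, where $1\le|\beta|\le2$. In every other component, $(x,y)$ is a $2\eta$-spherical Gaussian, and hence a linear regression with noise variance $1+O(\eta)$.

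\begin{theorem}\label{th:planted}
Suppose Assumption~\ref{as} holds.
\begin{enumerate}
\item There is a random planted instance with at most $d^2$ components that is hidden behind a mixture of $\eta$-spherical Gaussians. No SQ algorithm of complexity at most $d^{j/20}$ finds, with constant probability, a unit vector $\hat v$ with $|\langle\hat v,\beta\rangle|\ge d^{-1/3}$. If $\ell\le\sqrt{\log d}/\log\log d$, then all weights of this instance are at least $d^{-2}$.
\item For every planted instance, $\beta/|\beta|$ can be estimated up to sign, with error $1/d$ and with high probability, using $d^{O(\ell)}$ samples and time.
\end{enumerate}
\end{theorem}

\section{Density Estimation for Centered Gaussian Mixtures}

We say that an algorithm \emph{learns} a density to error $\epsilon$ if, with probability at least $2/3$, it outputs a function within $L^1$ distance $\epsilon$ of that density. Its running time includes the cost of one evaluation of the output.

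In the \emph{noisy $r$-sparse parity problem}, each sample consists of $d-1$ uniform signs and a label. Under the null hypothesis the label is an independent uniform sign. Under the alternative it is the product of $r$ unknown coordinates, flipped with probability $1/4$. For $r\le\log d$ the best known algorithms take time $d^{\Theta(r)}$ \citep{valiant}, and $d^{\Omega(r)}$ time is commonly conjectured to be necessary.

\begin{theorem}\label{th:density}
Suppose Assumption~\ref{as} holds. Consider learning a mixture of at most $d^2$ $\eta$-spherical Gaussians on $\R^d$ to error $d^{-2}$.
\begin{enumerate}
\item Every SQ algorithm for this problem has complexity greater than $d^{j/20}$.
\item An algorithm with running time $T\le d^{j}$ yields an algorithm for noisy $(2j-1)$-sparse parity with running time $T\cdot\mathrm{poly}(d)$.
\item The problem can be solved using $d^{O(\ell)}$ samples and time.
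\end{enumerate}
If $\ell\le\sqrt{\log d}/\log\log d$, the first two statements hold even when all weights are at least $d^{-2}$.
\end{theorem}

\begin{remark}
Every centered Gaussian mixture is the covariate marginal of a mixture of regressions, with any regressors and noise level. Under the parity conjecture, density estimation with component-dependent covariances therefore takes superpolynomial time. This holds even with bounded regressors, a common constant noise level and inverse polynomial weights.
\end{remark}

\section{Discussion}

Polynomial-time learning of mixtures of regressions depends on the components sharing a covariance. Differences of size $d^{-o(1)}$ already give superpolynomial lower bounds, and Theorems~\ref{th:planted} and~\ref{th:density} identify the exponent up to a constant factor. Our instances have $k$ polynomial in $d$. They are thus consistent with running times of the form $\mathrm{poly}(d)f(k)$, and they show that $f$ cannot be polynomial.

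Three questions remain. First, Theorem~\ref{th:noiseless} does not exclude an algorithm for fully noiseless mixtures that may also depend polynomially on the inverse minimum weight, or on the ratio of the largest norm to the smallest separation. Theorem~\ref{th:planted} controls the weights and norms, but it uses noisy components. Second, the lower bounds in these two theorems are proved only in the SQ model. Third, we do not know whether the factor $\log\log d$ in the exponent can be removed for constant $\eta$.

\appendix

\section{Proofs for Section 2}

\subsection{Proof of Lemma~\ref{lm:sq}}
Fix the internal randomness of the algorithm. Its queries are then fixed functions. By Markov's inequality and a union bound, some answer is invalid with probability at most $d^{j/20}\cdot d^{j/20}\cdot d^{-j/8}=d^{-j/40}$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lm:hermite}}
After a rotation, $\Delta$ is diagonal. Since $\|H_\alpha\|_{L^2(\gamma)}^2=\alpha!$, the squared norm in question is the coefficient of $t^n$ in
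\[
\det(I-t\Delta^2)^{-1/2}=\exp\Big(\sum_{r\ge1}\frac{t^r\operatorname{tr}\Delta^{2r}}{2r}\Big).
\]
As $\operatorname{tr}\Delta^{2r}\le\|\Delta\|_F^{2r}$, this is at most the corresponding coefficient of $(1-t\|\Delta\|_F^2)^{-1/2}$, which is at most $\|\Delta\|_F^{2n}$. The other claims follow by summing geometric series. \hfill$\Box$

\section{Proofs for Section 3}

Let $p$ be a polynomial of degree at most $N$, and let $\|p\|_I$ be its maximum modulus on an interval $I$. We use the bounds
\begin{equation}\label{eq:markov}
\|p'\|_I\le\frac{2N^2}{|I|}\|p\|_I,\qquad \|p\|_I\le8N^2\avg_I|p|,\qquad |p(t)|\le2\|p\|_I\ \text{ if }\operatorname{dist}(t,I)\le\frac{|I|}{N^3}.
\end{equation}
The first is Markov's inequality for polynomials. It implies that $|p|\ge\|p\|_I/2$ on a subinterval of length $|I|/(4N^2)$, which gives the second. The third follows from the first and Taylor's formula, since $e^{2/N}\le2$.

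\subsection{Proof of Lemma~\ref{lm:harnack}}
The variable $\xi$ integrates polynomials of degree at most $2N$ as a standard exponential does. For $\lambda>0$, $\deg p\le N$ and $n\le N$, integration by parts therefore gives
\begin{equation}\label{eq:parts}
\E\big[(p'-\lambda p)(\xi/\lambda)\big]=-\lambda p(0),\qquad
\E\Big[\frac{\xi^n}{n!}\big((\partial-\lambda)^np\big)(\xi/\lambda)\Big]=(-\lambda)^n\,\E p(\xi/\lambda).
\end{equation}
If $p\ge0$ on $[0,5N+1]$, then $\int_1^\infty p(t)e^{-t}dt=e^{-1}\E p(1+\xi)\ge0$. Hence $\int_0^1p\le e\,\E p(\xi)$, and \eqref{eq:markov} yields
\begin{equation}\label{eq:near}
\|p\|_{[0,1]}\le22N^2\,\E p(\xi).
\end{equation}

Put $r_0=N^{-55}$, $\Gamma_1=[N^2,N^6]$ and $\Gamma_2=[N^{31},N^{35}]$. For $0\le r\le r_0$ define
\[
I_1(\lambda,r)=\E F(\xi/\lambda,-\lambda r,r)\quad(\lambda\in\Gamma_1),\qquad
I_2(\lambda,r)=\E F(-\lambda r,\xi/\lambda,r)\quad(\lambda\in\Gamma_2).
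\]
The arguments lie in the region where $F\ge0$, even when $\xi$ is replaced by any number in $[0,5N+1]$. Let $M_1=\avg_{\Gamma_1}I_1(\cdot,0)$, $M_2=\avg_{\Gamma_2}I_2(\cdot,0)$, and
\[
A_1=\max_{0\le b\le N^{-6},\ 0\le r\le r_0}F(b,0,r),\qquad
A_2=\max_{0\le c\le N^{-35},\ 0\le r\le r_0}F(0,c,r).
\]
We will bound all of these quantities in terms of $M_1$.

\paragraph{Variation in $r$.}
The equation $F_r=F_{bc}$ gives
\begin{equation}\label{eq:flow}
\frac{d^n}{dr^n}F(b,-\lambda r,r)=\big((\partial_b-\lambda)^n\partial_c^nF\big)(b,-\lambda r,r).
\end{equation}
By \eqref{eq:parts}, $\partial_rI_1=-\lambda F_c(0,-\lambda r,r)$. Here $\lambda r\le N^{-49}$, so \eqref{eq:markov} bounds $|F_c(0,-\lambda r,r)|$ by $4N^{37}A_2$. Symmetrically, $\partial_rI_2=-\lambda F_b(-\lambda r,0,r)$ with $\lambda r\le N^{-20}$, and $|F_b(-\lambda r,0,r)|\le4N^8A_1$. Integrating in $r$,
\begin{equation}\label{eq:var}
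I_1(\lambda,r)\le I_1(\lambda,0)+N^{-11}A_2,\qquad I_2(\lambda,r)\le I_2(\lambda,0)+N^{-11}A_1.
\end{equation}

\paragraph{Bounding $A_1$ and $A_2$.}
Fix $0\le b\le N^{-6}$ and $0\le r\le r_0$. For $\lambda\in\Gamma_1$, inequality \eqref{eq:near} gives $0\le F(b,-\lambda r,r)\le22N^2I_1(\lambda,r)$. The middle term is a polynomial in $\lambda$, and $\operatorname{dist}(0,\Gamma_1)\le|\Gamma_1|/N^3$. By \eqref{eq:markov}, its value at $\lambda=0$ is at most $352N^4\avg_{\Gamma_1}I_1(\cdot,r)$. The same argument applies on $\Gamma_2$. With \eqref{eq:var} we obtain
\begin{equation}\label{eq:A}
A_1\le N^5(M_1+N^{-11}A_2),\qquad A_2\le N^5(M_2+N^{-11}A_1).
\end{equation}

\paragraph{Transversal derivatives.}
Let $1\le n\le N$ and $\lambda\in\Gamma_1$. By \eqref{eq:parts} and \eqref{eq:flow},
\[
\E\,\partial_c^nF(\xi/\lambda,0,0)=(-\lambda)^{-n}\,\E\Big[\frac{\xi^n}{n!}\,\frac{d^n}{dr^n}\Big|_{r=0}F(\xi/\lambda,-\lambda r,r)\Big].
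\]
The polynomial being differentiated is nonnegative on $[0,r_0]$. By \eqref{eq:markov}, its $n$th derivative is at most $8N^2(2N^2/r_0)^n$ times its average in absolute value. Since $\xi\le5N$,
\begin{equation}\label{eq:trans}
\big|\E\,\partial_c^nF(\xi/\lambda,0,0)\big|\le\Big(\frac{N^6}{\lambda r_0}\Big)^n\max_{0\le r\le r_0}I_1(\lambda,r).
\end{equation}
The symmetric bound holds for $\E\,\partial_b^nF(0,\xi/\lambda,0)$, with $\lambda\in\Gamma_2$ and $I_2$ in place of $I_1$.

\paragraph{Closing the estimates.}
Let $\lambda\in\Gamma_2$, so that $N^6/(\lambda^2r_0)\le1/N$. By \eqref{eq:parts} and the boundary condition,
\[
I_2(\lambda,0)=F(0,0,0)+\lambda^{-1}\E F_c(0,\xi/\lambda,0)=F(0,0,0)+\lambda^{-1}\E F_b(0,\xi/\lambda,0).
\]
By \eqref{eq:var} and the symmetric form of \eqref{eq:trans}, the right side is at most $A_1+N^{-1}(I_2(\lambda,0)+N^{-11}A_1)$. Hence $M_2\le2A_1$. Now \eqref{eq:A} gives first $A_2\le3N^5A_1$ and then
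\[
A_1\le2N^5M_1,\qquad A_2\le6N^{10}M_1.
\]
In particular, $I_1(\lambda,r)\le I_1(\lambda,0)+M_1$. Averaging \eqref{eq:trans} over $\Gamma_1$ yields
\[
\Big|\int\partial_c^nF(b,0,0)\,d\nu_1(b)\Big|\le2N^{59n}M_1.
\]
Also $|\partial_c^nF(0,0,0)|\le(2N^{37})^nA_2\le N^{59n}M_1$ by \eqref{eq:markov}. The lemma follows because $\int F(b,0,0)\,d\nu\ge M_1/2$. For $n>N$ there is nothing to prove. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pr:match}}
Replace $u$ by $\sqrt{2/\eta}\,u$. The generating functions of $\eta$-spherical Gaussians become the series $e^{q(u)}$, where $q$ is a quadratic form whose matrix has Frobenius norm at most one. Call such a form \emph{admissible}, and let $\mathcal C$ be the convex hull of these series, truncated at degree $2N$. This set is compact. The target becomes
\[
\Theta_a=\E_{i,b}\big[e^{bu_i^2}(1+a(u;i,b))\big],
\]
where the rescaled coefficients satisfy $\sum_\alpha N^{34|\alpha|}\max|a_\alpha|\le1/2$. We first show that $\Theta_a\in\mathcal C$ whenever this sum is at most $1$.

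\paragraph{Duality.}
All the series involved have constant term one. By the separation theorem, it suffices to prove $\Lambda(\Theta_a)\ge0$ for each linear functional $\Lambda$ that ignores degrees above $2N$ and satisfies $\Lambda(e^q)\ge0$ for all admissible $q$. Fix such a $\Lambda$, put $Y=|u|^2/|J|$, and define
\[
F(b,c,r)=\avg_{i\in J}\Lambda\big(\exp(bu_i^2+cY+ru_i^2Y)\big).
\]
This polynomial has degree at most $N$ and satisfies $F_r=F_{bc}$. Since $\avg_iu_i^2=Y$, it also satisfies $F_b(0,c,0)=F_c(0,c,0)$.

For $r\ge0$ and $g\sim\cN(0,I_J)$ we have $e^{ru_i^2Y}=\E\exp\big(\sqrt{2r/|J|}\,u_i\langle g,u\rangle\big)$. Only moments of $g$ up to order $N$ affect $F$. We may thus replace the coordinates of $g$ by independent $N$-node Gauss--Hermite variables, which are bounded by $2\sqrt N$. This writes $F$ as an average of values $\Lambda(e^q)$ in which $q$ has norm at most $|b|+|c|+2\sqrt{2rN}$. Hence $F$ is nonnegative on the region required by Lemma~\ref{lm:harnack}. With $M=\E_{i,b}\Lambda(e^{bu_i^2})\ge0$, that lemma gives
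\begin{equation}\label{eq:radial}
\big|\E_{i,b}\Lambda(e^{bu_i^2}Y^n)\big|\le3N^{59n}M.
\end{equation}

\paragraph{From radial terms to all monomials.}
Let $v$ be uniform on the unit sphere of $\R^J$. Then $\E\langle v,u\rangle^{2n}=\kappa_nY^n$ with $0\le\kappa_n\le(2n-1)!!\le2^nn!$. For $0\le c\le N^{-60}$, inequality \eqref{eq:radial} implies
\[
\E_{i,b,v}\Lambda\big(e^{bu_i^2+c\langle v,u\rangle^2}\big)\le M+3M\sum_{n\ge1}(2/N)^n\le2M.
\]
For each $(i,b,v)$, the integrand is a polynomial in $c$ that is nonnegative on this interval. Applying \eqref{eq:markov} to its $n$th derivative at zero gives
\[
\E_{i,b,v}\big|\Lambda(e^{bu_i^2}\langle v,u\rangle^{2n})\big|\le(2N^{62})^n\cdot16N^2M\le N^{65n}M.
\]
Let $|\alpha|=2n\in[2,2N]$. Gaussian integration by parts gives $(2n)!\,u^\alpha=\E[H_\alpha(g)\langle g,u\rangle^{2n}]$ for $g\sim\cN(0,I_J)$. If $g'$ is an independent copy of $g$, then $H_\alpha(g)=\E_{g'}(g+\sqrt{-1}\,g')^\alpha$, so $|H_\alpha(g)|\le\E_{g'}(|g|^2+|g'|^2)^n$. Writing $g=|g|v$, we conclude that
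\[
\E_{i,b}\big|\Lambda(e^{bu_i^2}u^\alpha)\big|\le N^{65n}M\,\E(|g|^2+|g'|^2)^{2n}\le N^{65n}(6N)^{2n}M\le N^{34|\alpha|}M.
\]
Therefore $\Lambda(\Theta_a)\ge M-M\sum_\alpha N^{34|\alpha|}\max|a_\alpha|\ge0$.

\paragraph{Number of components and weights.}
Let $\delta=N^{-68N}/4$ and $D=(2N+1)^{|J|}$. Adding $\pm2\delta\mathbf 1[b=0]$ to one coefficient $a_\alpha$ keeps the sum above at most $1$. Thus $\Theta_a\pm\delta u^\alpha\in\mathcal C$ for every $\alpha$ of even degree in $[2,2N]$. By Carath\'eodory's theorem, all of these points lie in the convex hull of a set $\mathcal A$ of at most $2D^2\le N^{3N}$ truncated series $e^q$.

Let $\bar\Theta$ be the average of $\mathcal A$, and let $t=\delta e^{-N}/4$. The coefficients of any element of $\mathcal C$ have $\ell_1$ norm at most $e^{|J|}\le e^N$. Hence $\Theta'=(\Theta_a-t\bar\Theta)/(1-t)$ is within $\ell_1$ distance $\delta$ of $\Theta_a$, so it lies in the convex hull of $\mathcal A$. The representation $\Theta_a=t\bar\Theta+(1-t)\Theta'$ gives each element of $\mathcal A$ weight at least $tN^{-3N}\ge N^{-72N}$. \hfill$\Box$

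\subsection{Proof of Corollary~\ref{co:marginal}}
Draw a uniform $(j+2)$-element set $J\subset B$ and then a uniform $i\in J$, so that $i$ is uniform on $B$. If $|\supp\alpha|\le j+1$, then
\[
p_{\alpha,i}:=\Pr(\supp\alpha\subset J\mid i)\ge\binom{|B|-1}{j+1}^{-1}\ge s^{-j-1}.
\]
For each $J$, apply Proposition~\ref{pr:match} with the coefficients $a_\alpha(i,b)/p_{\alpha,i}$ for those $\alpha$ with $\supp\alpha\subset J$ and $|\supp\alpha|\le j+1$, and with all other coefficients zero. Then average over $J$. This realizes $a$ except for monomials in more than $j+1$ variables, which vanish on the subspaces in question. There are at most $s^{j+2}$ sets $J$, so \eqref{eq:sizes} gives the bounds on the number of components and on the weights. \hfill$\Box$

\section{Proofs for Section 4}

\subsection{Proof of Lemma~\ref{lm:hide}}
Let $D_{S,\zeta}=R_{S,\zeta}-R'_{S,\zeta}$, and let $\epsilon(S,\zeta)$ be the sign of $D_{S,\zeta}\varphi$. Let $D_S$ be the restriction of $\E_\zeta[\epsilon(S,\zeta)D_{S,\zeta}]$ to the set $W=\{|\log|y||\le d\}$. By the third condition,
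\[
\E|D_{S,\zeta}\varphi|\le\|\E_SD_S\|_1+2d^{-j}.
\]
Equip $W$ with the measure $\gamma\otimes dy/|y|$, which has mass $4d$. Averaging over $\zeta$ spreads $\log|y|$ uniformly over an interval of length $\zeta_0$. Hence $D_S$ has a density $f_S$ that depends only on $(x_S,y)$ and satisfies
\[
|f_S(x,y)|\le r(x)/\zeta_0,\qquad\int|f_S(x,y)|\,\frac{dy}{|y|}\le r(x).
\]
Here $r$ is the sum of the densities of the two $x$-marginals with respect to $\gamma$. Lemma~\ref{lm:hermite} gives $\|f_S\|_2^2\le16/\zeta_0$.

For fixed $y$, take the Hoeffding decomposition with respect to $\gamma$:
\[
f_S=\sum_{J\subset S}f_{S,J},\qquad f_{S,J}=\sum_{I\subset J}(-1)^{|J\setminus I|}\,\E_\gamma[f_S\mid x_I].
\]
By the second condition, $\|f_{S,J}\|_1\le2^{|J|}d^{-j}$ for $|J|\le j$. These terms have total $L^1$ norm at most $(2s+1)^jd^{-j}\le d^{1-j}$. Let $f_S^+$ be the sum of the remaining terms. Hoeffding components indexed by different sets are orthogonal. Thus $\|f_S^+\|_2\le\|f_S\|_2$, and $f_S^+$ is orthogonal to $f_{S'}^+$ whenever $|S\cap S'|\le j$. For an independent copy $S'$ of $S$,
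\[
\Pr(|S\cap S'|>j)\le(2s^2/d)^{j+1}\le d^{-j/2}.
\]
Therefore $\|\E_Sf_S^+\|_1^2\le4d\,\|\E_Sf_S^+\|_2^2\le64\,d^{1-j/2}/\zeta_0$. Altogether,
\[
\E|D_{S,\zeta}\varphi|\le2d^{-j}+d^{1-j}+8d^{1/2-j/6}\le d^{-j/7}.\eqno\Box
\]

\subsection{Proof of Theorem~\ref{th:noiseless}}
We first work on a single block $\R^s$. For a covariance $\Sigma$, a number $t$ and a unit vector $v$, let $Q(\Sigma,t,v)$ be the law of
\[
x=\Sigma^{1/2}g,\qquad y=e^t\langle v,g\rangle,\qquad g\sim\cN(0,I_s).
\]
This is a noiseless regression with $\beta=e^t\Sigma^{-1/2}v$. Put $L=8s^{j+1}$, and let $U$ have density $\rho(t)=(\pi L\cosh(t/L))^{-1}$. Let $R'$ be the product of $G_{[s]}$ and the law of $e^Ug_0$, where $g_0\sim\cN(0,1)$ is independent of $U$. We construct a finite mixture $R$ of laws $Q(\Sigma,t,v)$ such that $(R,R')$ satisfies the conditions of Lemma~\ref{lm:hide}.

\paragraph{The required correction.}
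Let $E_0,E_1,\ldots$ be standard exponentials, independent of each other and of everything else, and let $Z_n=\sum_{r<n}E_r/(s+2r)$. The density of $U-Z_n$ is $\E\rho(t+Z_n)$, which we write as $m_n(t)\rho(t)$. Define $h_n=\sum_r\binom nr(-1)^{n-r}m_r$. Then $h_0=1$ and, as formal series,
\begin{equation}\label{eq:mh}
\sum_nm_n\frac{z^n}{n!}=e^z\sum_nh_n\frac{z^n}{n!}.
\end{equation}
We claim that
\begin{equation}\label{eq:h}
|h_n(t)|\le\frac4L\Big(\frac{3n}s\Big)^n\qquad(1\le n\le N).
\end{equation}
In terms of Fourier multipliers, $m_n\rho=\prod_{r<n}\frac{s+2r}{s+2r-\partial}\,\rho$. The Chu--Vandermonde identity gives
\[
h_n\rho=(-1)^n\prod_{r<n}\frac{2r-\partial}{s+2r-\partial}\,\rho.
\]
Hence $|h_n(t)|\rho(t)\le s^{-n}\E|f(t+Z_n)|$, where $f=\prod_{r<n}(2r-\partial)\rho$. For complex $|z|\le1$ we have $|\rho(t+Lz)|\le(e/\cos1)\rho(t)$. Cauchy's estimate then gives $|\rho^{(r)}|\le6(n/L)^r\rho$ for $r\le n$. The first factor in $f$ is $-\partial$, so $|f|\le6(n/L)(3n)^{n-1}\rho$. Finally,
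\[
\E\rho(t+Z_n)\le\rho(t)\,\E e^{Z_n/L}\le(1-1/s)^{-n}\rho(t)\le2\rho(t).
\]
This proves \eqref{eq:h}.

\paragraph{A continuous mixture.}
Let $z_{i,b}=(|u|^2+\eta bu_i^2)/2$, and consider the perturbation $a=\sum_{n=1}^Nh_nz_{i,b}^n/n!$. For any numbers $h_n$ obeying \eqref{eq:h} and any $J$ of size $j+2$, we have by \eqref{eq:sizes}
\[
\|a\|_J\le\frac4L\sum_{n\ge1}\Big(\frac{3eK(j+2)}s\Big)^n\le\frac4L=\frac12s^{-j-1}.
\]
Corollary~\ref{co:marginal} therefore provides, for each $t$, a distribution $\mu_t$ on $\eta$-spherical covariances. We can choose it continuously in $t$, by applying the corollary at the vertices of the box \eqref{eq:h} and interpolating multilinearly. Multiply \eqref{eq:target} by $e^{|u|^2/2}$ and use \eqref{eq:mh}. For $n\le N$ and every $u$ with at most $j$ nonzero coordinates, this gives
\begin{equation}\label{eq:V}
\int(u^\top\Sigma u)^n\,d\mu_t(\Sigma)=m_n(t)\,\E_{i,b}(2z_{i,b})^n.
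\end{equation}

Let $R^c$ be the mixture of the laws $Q(\Sigma,t,v)$ with $t\sim\rho$, $\Sigma\sim\mu_t$, and $v$ independent and uniform on the sphere. Write $\chi_p$ for an independent chi variable with $p$ degrees of freedom. For fixed $(\Sigma,t)$ and bounded measurable $\psi$, polar coordinates for $g$ give
\[
\E\big[\langle u,x\rangle^{2n}\psi(y)\big]=(2n-1)!!\,(u^\top\Sigma u)^n\,\E\psi(e^t\chi_{s+2n}v_1).
\]
The corresponding odd moments vanish, because $v$ is symmetric. The beta--gamma relation states that $\chi_{p+2}e^{-E_0/p}$ has the law of $\chi_p$. Hence $\chi_{s+2n}e^{-Z_n}$ has the law of $\chi_s$, and $\chi_sv_1$ is standard normal. Integrating over $(\Sigma,t)$ with \eqref{eq:V}, we obtain
\[
\E_{R^c}\big[\langle u,x\rangle^{2n}\psi(y)\big]=(2n-1)!!\,\E_{i,b}(2z_{i,b})^n\;\E\psi(e^{U-Z_n}\chi_{s+2n}v_1)=\E_{R'}\big[\langle u,x\rangle^{2n}\psi(y)\big].
\]
By polarization, $R^c$ and $R'$ agree on $p(x_J)\psi(y)$ whenever $|J|\le j$ and $\deg p\le2N$.

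\paragraph{From moments to total variation.}
Fix $J$ with $|J|=j$. For a law $Q$ of $(x_J,y)$, define its Hermite truncation in $x_J$ by
\[
\Pi Q(dx,dy)=\sum_{|\alpha|\le2N}\frac{H_\alpha(x)}{\alpha!}\,\gamma(dx)\int H_\alpha(x')\,Q(dx',dy).
\]
The operator $\Pi$ is linear and commutes with rescaling $y$. By the previous step, it takes the same value on the marginals of $R^c$ and $R'$. It remains to bound $\|Q-\Pi Q\|_1$ for each component.

Call $v$ \emph{flat} if $\|v\|_\infty\le s^{-1/4}$. This fails with probability at most $2se^{-\sqrt s/2}$. Under $Q(\Sigma,t,v)$, the vector $(x_J,e^{-t}y)$ has covariance $I+\Delta$, where
\[
\|\Delta\|_F\le\eta+\sqrt2\,|(\Sigma^{1/2}v)_J|.
\]
For flat $v$ we have $|(\Sigma^{1/2}v)_J|\le\eta+\sqrt j\,s^{-1/4}\le2\eta$. Since $\Pi$ retains all Hermite terms of total degree at most $2N$, Lemma~\ref{lm:hermite} gives $\|Q-\Pi Q\|_1\le2(4\eta)^{N+1}$. The same bound holds for the Gaussian components of $R'$.

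For general $v$ we have $\|\Delta\|_F\le2$. The last diagonal entry of $\Delta$ is zero, so $\Pi Q$ contains only Hermite terms of total degree at most $4N$. Hence $\|Q-\Pi Q\|_1\le1+\sum_{n\le2N}2^n\le4^{N+1}$. The marginals of $R^c$ and $R'$ thus differ by at most
\[
4(4\eta)^{N+1}+4^{N+1}\cdot2se^{-\sqrt s/2}\le d^{-2j}.
\]

\paragraph{Discretization.}
Condition the mixing measure of $R^c$ on the event that $v$ is flat and $|t|\le L\log^2d$. This changes $R^c$ by $O(e^{-\log^2d})$. Split the range of $t$ into at most $d^{0.3}$ intervals of length at most $\eta$. On an interval with left endpoint $t_0$, each vector $(x_J,e^{-t_0}y)$ with $|J|=j$ is $7\eta$-spherical in every component.

These vectors have at most $s^j(2N+1)^{j+1}$ moments of degree at most $2N$ in total. By Carath\'eodory's theorem, we can replace the mixing measure on each interval by at most $d^{0.3}$ atoms while preserving its mass and all of these moments. By Lemma~\ref{lm:hermite}, each marginal on $(x_J,y)$ changes by at most $4(7\eta)^{N+1}\le d^{-2j}$.

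Call the resulting mixture $R$. It has at most $d^{0.6}$ components. All of them have flat $v$ and satisfy $|\log|\beta||\le L\log^2d+1\le\sqrt d-1$. The first two conditions of Lemma~\ref{lm:hide} hold for $(R,R')$ by construction. The third follows from $\Pr(|\log|g_0||>d/2)\le2e^{-d/2}$ and $\Pr(|U|>L\log^2d)\le2e^{-\log^2d}$.

\paragraph{The hard instance.}
Let $d'=s\lfloor d/s\rfloor$. Partition $[d']$ uniformly at random into blocks of size $s$, and draw $\zeta$ uniformly from $[0,\zeta_0]$. Let $P$ be the average of $R_{S,\zeta}$ over the blocks $S$. This mixture has the stated parameters. Let $P_0$ be the product of $G_{[d']}$ and the law of $e^Ug_0$.

For every partition, the average of $R'_{S,\zeta}$ over the blocks is $P_0$ with $y$ multiplied by $e^\zeta$. Since $\|\cN(0,e^{2\zeta})-\cN(0,1)\|_1\le2\zeta$, this average is within $2\zeta_0$ of $P_0$. Lemma~\ref{lm:hide} now gives
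\[
\E|P\varphi-P_0\varphi|\le d^{-j/7}+2\zeta_0\le d^{-j/8}.
\]

For the last claim, Lemma~\ref{lm:sq} allows us to treat $\hat v$ as fixed. At most $\sqrt d$ of its coordinates exceed $d^{-1/4}$ in absolute value. Three of them share a block with probability at most $d^{3/2}(2s/d)^2=o(1)$. Otherwise, every block $S$ satisfies $\sum_{i\in S}|\hat v_i|\le2+sd^{-1/4}\le3$. Each $\beta_a/|\beta_a|$ is within $2\eta$ of a flat unit vector supported on a block. Hence $|\langle\hat v,\beta_a\rangle|/|\beta_a|\le3s^{-1/4}+2\eta\le3\eta$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:planted}}
\paragraph{Lower bound.}
Regard $y$ as coordinate $0$. Put $B=\{0,\ldots,s\}$, $v=s^{-1/2}(1,\ldots,1)\in\R^s$, and
\[
\omega=d^{-3/2},\qquad\kappa=(1-\omega)\frac{s+1}{d+1},\qquad P_0=\omega\gamma+(1-\omega)G_{\{0,\ldots,d\}}.
\]
The law $Q$ of $(x,\langle v,x\rangle)$ with $x\sim\cN(0,I_s)$ has generating function $e^{u_0\langle v,u\rangle}$. Consider the perturbation
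\[
a(u;i,b)=-\frac{2\omega}{\kappa}\,\mathbf 1[b=0]\sum_{n=1}^N\frac{(u_0\langle v,u\rangle)^n}{n!}.
\]
Since $\omega/\kappa\le d^{-1/2}$, the bounds \eqref{eq:sizes} give, for $|J|=j+2$,
\[
\|a\|_J\le2d^{-1/2}\sum_{n\ge1}\Big(\frac{K(j+2)}{\sqrt s}\Big)^n\le\frac12s^{-j-1}.
\]
Let $\widetilde G_B$ be the mixture provided by Corollary~\ref{co:marginal}, and put
\[
R=\frac{\omega Q+\kappa\widetilde G_B}{\omega+\kappa},\qquad R'=\frac{\omega\gamma+\kappa G_B}{\omega+\kappa}.
\]
For $|J|\le j$, the marginals of $R$ and $R'$ on $(x_J,y)$ have the same moments up to degree $2N$. All of their components are $\eta$-spherical, because $\sqrt{2j/s}\le\eta$. By Lemma~\ref{lm:hermite} they differ by at most $\eta^N\le d^{-j}$. The first condition of Lemma~\ref{lm:hide} is clear. The third holds because $y$ is a centered Gaussian with variance in $[1-\eta,1+\eta]$ in each component.

Draw $S\subset[d]$ and $\zeta$ as in that lemma. Let $P$ be obtained from
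\[
(\omega+\kappa)R_{S,0}+\frac{1-\omega}{d+1}\sum_{i\in[d]\setminus S}\widetilde G_i
\]
by multiplying $y$ by $e^\zeta$. This is a planted instance with at most $d^2$ components. Replacing $R$ by $R'$ and each $\widetilde G_i$ by $G_{\{i\}}$ turns the displayed mixture into $P_0$, whose components have diagonal covariances. Therefore
\[
\E|P\varphi-P_0\varphi|\le d^{-j/7}+\eta^N+2\zeta_0\le d^{-j/8}.
\]
A fixed unit vector $\hat v$ satisfies $\E\langle\hat v,\beta\rangle^2\le4\,\E|\hat v_S|^2=4s/d$. Markov's inequality and Lemma~\ref{lm:sq} give the claim about $\hat v$.

Apart from $\omega$, all weights are at least $\frac{1-\omega}{d+1}d^{-0.29}N^{-72N}$. If $\ell\le\sqrt{\log d}/\log\log d$, then $N^{72N}=d^{o(1)}$, and all weights exceed $d^{-2}$.

\paragraph{Upper bound.}
Let $n=\lceil5\ell\rceil$. Regard the numbers $\E[H_n(y)H_\alpha(x)]/\sqrt{n!\,\alpha!}$, $|\alpha|=n$, as the coordinates of a symmetric tensor in the standard orthonormal basis. In the exact component, Gaussian integration by parts gives $\E[H_n(y)H_\alpha(x)]=n!\,\beta^\alpha$. That component therefore contributes $\omega\beta^{\otimes n}$, where $\omega\ge d^{-2}$ is its weight. By Lemma~\ref{lm:hermite}, the other components contribute a tensor of norm at most $(2\eta)^n\le d^{-4}$.

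Each product $H_n(y)H_\alpha(x)$ has second moment $n^{O(n)}$, by H\"older's inequality. Thus $d^{O(n)}$ samples estimate the tensor to error $d^{-4}$. The top left singular vector of the $d\times d^{n-1}$ unfolding of the estimate is within $O(d^{-2})$ of $\pm\beta/|\beta|$. \hfill$\Box$

\section{Proofs for Section 5}

\subsection{Proof of Theorem~\ref{th:density}}
Let $P_0=G_{[d]}$. For $S\subset[d]$ of size $2j$, write $u^S=\prod_{i\in S}u_i$. Apply Proposition~\ref{pr:match} on $S$ with $a=\frac12K^{-j}\mathbf 1[b=0]\,u^S$, and call the resulting mixture $\widetilde G_S$. Put
\[
P_S=\frac{2j}d\,\widetilde G_S+\frac1d\sum_{i\notin S}\widetilde G_i,\qquad\theta=\frac{j}{2d}K^{-j}\ge d^{-1.2}.
\]
This mixture has at most $d^2$ components, with weights at least $N^{-72N}/d$. These exceed $d^{-2}$ under the additional condition on $\ell$. Up to degree $2N$, the generating functions of $P_S$ and $P_0$ differ by $\theta u^S$. Lemma~\ref{lm:hermite} gives
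\begin{equation}\label{eq:parity}
\|P_S-P_0-\theta x^S\gamma\|_1\le4\eta^{N+1}\le d^{-2j}.
\end{equation}
For $S'\ne S$, conditioning on $x_S$ shows that $\E_\gamma|x^S-x^{S'}|\ge\E_\gamma|x^S|=(2/\pi)^j$. Hence $P_0$ and all the $P_S$ are at pairwise distance at least $d^{-3/2}$.

\paragraph{Statistical queries.}
The monomials $x^S$ are orthonormal in $L^2(\gamma)$. For uniform $S$, Bessel's inequality and \eqref{eq:parity} give
\[
\E|P_S\varphi-P_0\varphi|\le\binom d{2j}^{-1/2}+d^{-2j}\le d^{-j/8}.
\]
A fixed output is within $d^{-2}$ of at most one $P_S$. Lemma~\ref{lm:sq} gives the first statement.

\paragraph{Reduction from noisy parities.}
Append the label of a parity sample to its $d-1$ signs to form $z\in\{\pm1\}^d$. Under the null hypothesis $z$ is uniform. Under the alternative it has density $1+\frac12z^S$ with respect to the uniform distribution, for some $S$ of size $2j$.

Let $\psi(t)$ be $t/\log d$ clipped to $[-1,1]$, and let $p=2\theta(\log d)^{2j}$. Since $(\log d)^{2j}\le\eta^{-2j}\le d^{0.002}$, we have $p\le1/2$. With probability $p$, draw the coordinates $x_i$ independently from $(1+z_i\psi)\gamma$. Otherwise draw $x$ from the explicit mixture $(P_0-p\gamma)/(1-p)$. Under the null hypothesis, $x$ has law $P_0$. Under the alternative, its law is
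\[
P=P_0+\frac p2\prod_{i\in S}\psi(x_i)\,\gamma.
\]
By \eqref{eq:parity} and the Gaussian tail bound, $\|P-P_S\|_1\le d^{-2j}+2je^{-(\log d)^2/2}\le2d^{-2j}$.

Run the learner on such samples, and let $\hat f$ be its output. We stop the learner, and each evaluation of $\hat f$, after $T$ steps. Let $A$ be the set on which $\hat f$ exceeds the density of $P_0$. Under the null hypothesis, a fresh sample falls in $A$ with probability $P_0(A)$.

Under the alternative, the learner sees at most $d^j$ samples, so $\hat f$ is within $d^{-2}$ of the density of $P_S$ with probability at least $2/3-o(1)$. In that case
\[
P(A)-P_0(A)\ge\tfrac12\|P_S-P_0\|_1-2d^{-2}-2d^{-2j}\ge d^{-2}.
\]
Estimating both probabilities from $\mathrm{poly}(d)$ fresh samples distinguishes the two hypotheses. This proves the second statement.

\paragraph{Upper bound.}
Let $n=\lceil3\ell\rceil$. By Lemma~\ref{lm:hermite}, truncating the Hermite expansion at degree $2n$ costs at most $2\eta^{n+1}\le d^{-3}$ in $L^2(\gamma)$. There are $d^{O(n)}$ remaining coefficients. Each is the mean of a polynomial with second moment $n^{O(n)}$. Empirical means from $d^{O(n)}$ samples therefore estimate the density with respect to $\gamma$ to error $d^{-2}$ in $L^2(\gamma)$, and hence in $L^1$. \hfill$\Box$

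\end{document}
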